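# When Do the Centers of the Probabilistic Ellipsoid Algorithm Converge?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The probabilistic Ellipsoid Algorithm (EA) for robust LMIs has been claimed to converge with probability one even when the solution set has zero volume, because the volumes of its ellipsoids decrease geometrically. This paper shows that these two guarantees exclude each other. We assume, as is usual, that the initial ellipsoid contains the non-empty solution set and that every infeasible point is detected with positive probability. In each dimension $N\ge2$, every deterministic central-cut ellipsoid update with geometrically decreasing volumes fails to converge on some such problem.

Convergence is recovered by replacing the step $1/(N+1)$ of the EA with predetermined steps $\tau_k\in(0,1/(N+1)]$. The centers then converge to a solution with probability one on all such problems if and only if $\sum\tau_k=\infty$ and $\sum\tau_k^2<\infty$. If the solution set has positive volume and $L$ is the logarithm of the initial volume ratio, one such sequence needs $O(L^2\ln^2L)$ correction steps for fixed $N$, and none achieves $O(L^2)$.

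**keywords:** robust LMIs, ellipsoid algorithm, randomized algorithms, almost sure convergence.

## 1 Introduction

Kanev, De Schutter and Verhaegen [7] proposed solving robust LMIs by ellipsoid cuts computed from random samples of the uncertainty. Suppose that the solution set contains a ball of radius $r$ and is known to lie in a ball of radius $R$. Their bound on the number of correction steps is then logarithmic in $R/r$, whereas the bound for the earlier subgradient iteration [2, 11] is quadratic. The second part of their Lemma 2 also states that the centers converge to a solution when the solution set has zero volume. This case arises when the constraints imply an equality, and typically when a performance level is set to its optimal value.

A small volume does not imply a small diameter, and Example 1 below shows that this second statement is false. Their results for positive volume are not affected. The example raises the question studied here: *which ellipsoid algorithms have convergent centers on every robust LMI, and what does convergence cost?*

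The closest positive result that we know is due to Goffin [4], who proved geometric convergence of the centers for a full-rank system of linear equalities treated cyclically. Oishi [9] studied stopping rules and complexity for the probabilistic EA. Rodomanov and Nesterov [13] introduced a general scheme that contains the damped update used below, and they estimate accuracy certificates for it. Among methods with a fixed metric, random projections converge with probability one without an interior point [6], and overrelaxed variants terminate when there is one [8, 10]. Combettes and Vũ [3] extended the underlying Fejér argument to variable metrics. Their convergence theorem requires the metrics to converge, whereas the metrics of an ellipsoid algorithm are unbounded.

We show that the damped EA converges on all problems exactly when its steps satisfy the conditions of Robbins and Monro [12]. We also determine, up to logarithmic factors in $L$, the smallest worst-case number of correction steps that such step sequences allow in a fixed dimension. Finally, we show that no deterministic central-cut update can combine convergence with geometric volume decrease, even if it remembers all past cuts. To our knowledge these results are new.

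Section 2 states the problem and gives the counterexample. Section 3 introduces the damped algorithm, proves its convergence and counts its correction steps. Section 4 proves the two negative results. Section 5 revisits the counterexample, and Section 6 concludes.

## 2 Introduction to the Problem

### 2.1 Notation and Problem Formulation

The dimension $N\ge2$ is fixed, $\|\cdot\|$ is the Euclidean norm, and $e_j$ is the $j$-th unit vector. Let $U(x,\Delta)$ be a symmetric matrix, affine in $x\in\mathbb R^N$ and measurable in the uncertainty $\Delta\in\mathbf\Delta$. As in [7], define

$$\mathcal S=\{x: U(x,\Delta)\le0\ \ \forall\Delta\in\mathbf\Delta\},\qquad v(x,\Delta)=\|\Pi^+U(x,\Delta)\|_F,$$

where $\Pi^+$ replaces negative eigenvalues by zero. The function $v(\cdot,\Delta)$ is convex and Lipschitz, and it is differentiable where it is positive.

A *problem* consists of $U$, a probability distribution on $\mathbf\Delta$ and an initial ellipsoid $E^{(0)}$ that satisfy the following assumptions.

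**Assumption 1** $\emptyset\ne\mathcal S\subseteq E^{(0)}$.

**Assumption 2** $\mathrm{Prob}(v(x,\Delta)>0)>0$ for every $x\notin\mathcal S$.

Our counterexamples use discrete distributions. Each can also be written with a uniform density on $[0,1)$ and a matrix $U$ that is piecewise constant in $\Delta$.

The index $k$ counts correction steps, and

$$E^{(k)}=\{x:(x-x^{(k)})^TP_k^{-1}(x-x^{(k)})\le1\}.$$

Independent samples $\Delta$ are drawn until $v(x^{(k)},\Delta)>0$. The gradient $g_k=\nabla v(x^{(k)},\Delta)$ then defines the central cut

$$H^{(k)}=\{x:g_k^T(x-x^{(k)})\le0\}\supseteq\mathcal S .$$

**Definition 1** An *ellipsoid algorithm* is a deterministic rule that computes, from $E^{(0)}$ and any central cuts $H^{(0)},\dots,H^{(k)}$, an ellipsoid $E^{(k+1)}\supseteq E^{(k)}\cap H^{(k)}$. It is *convergent* if on every problem, with probability one, the centers either reach $\mathcal S$ or converge to a point of $\mathcal S$.

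### 2.2 The Ellipsoid Algorithm (EA)

Consider the update

$$x^{(k+1)}=x^{(k)}-\tau_k\frac{P_kg_k}{\sqrt{g_k^TP_kg_k}},\qquad P_{k+1}=\beta_k^2\Big(P_k-2\tau_k\frac{P_kg_kg_k^TP_k}{g_k^TP_kg_k}\Big),\tag{1}$$

where

$$\beta_k^2=\frac{(1-\tau_k)^2}{1-2\tau_k}=1+\frac{\tau_k^2}{1-2\tau_k}.$$

The EA of [7] is the case $\tau_k=1/(N+1)$. Directions that are not cut are stretched by $\beta_k>1$, and this can cause divergence.

**Example 1** Let $\mathbf\Delta=\{1,\dots,N\}$, with probabilities $p_j>0$, and let $U(x,j)=\mathrm{diag}(x_j,-x_j)$. Then $\mathcal S=\{0\}$. Take $P_0=I$ and $\|x^{(0)}\|<1$.

All cuts have normals $\pm e_j$, so the differences $x^{(k)}-x^{(0)}$ lie in a countable set that does not depend on $x^{(0)}$. For almost every $x^{(0)}$, therefore, no coordinate ever vanishes and every sample causes a correction.

The $j$-th semi-axis $w_j^{(k)}$ is multiplied by $N/(N+1)$ when $j$ is drawn, and by $N/\sqrt{N^2-1}$ otherwise. By the law of large numbers,

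$$\frac1k\ln w_j^{(k)}\to\frac12\ln\frac{N^2}{N^2-1}-\frac{p_j}2\ln\frac{N+1}{N-1}.$$

For $N=2$ and $p_2=1/4$, the limit for $j=2$ is $\frac18\ln\frac{256}{243}>0$. Each draw of $j=2$ moves the center by $w_2^{(k)}/3$, so the centers are unbounded with probability one.

## 3 The Damped Ellipsoid Algorithm (DEA)

Fix a sequence $\tau_k\in(0,1/(N+1)]$. As in [2, 10], it is indexed by correction steps.

**Algorithm 1 (Damped Ellipsoid Algorithm)** Starting from $E^{(0)}$ and $k=0$, repeat the following.

*Step 1:* Draw an independent sample $\Delta$.

*Step 2:* If $v(x^{(k)},\Delta)>0$, apply (1) with $g_k=\nabla v(x^{(k)},\Delta)$ and increase $k$ by one.

For the analysis put $b_k=\prod_{l<k}\beta_l^2$ and $Q_k=b_kP_k^{-1}$, and define

$$q_k(x)=(x-x^{(k)})^TQ_k(x-x^{(k)})-b_k,\qquad s_k(x)=\frac{g_k^T(x^{(k)}-x)}{\sqrt{g_k^TP_kg_k}}.$$

Thus $E^{(k)}=\{q_k\le0\}$, and the Cauchy–Schwarz inequality gives

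$$s_k(x)^2\le1+q_k(x)/b_k.\tag{2}$$

The next lemma is the known description of the update as a combination of quadratic inequalities [14, 13].

**Lemma 1** *The DEA satisfies*

$$q_{k+1}=q_k-\frac{2\tau_kb_k}{1-2\tau_k}\,s_k(1-s_k).\tag{3}$$

*Moreover, $Q_{k+1}\ge Q_k$, $E^{(k+1)}\supseteq E^{(k)}\cap H^{(k)}$ and $\mathrm{vol}(E^{(k+1)})\le e^{-\tau_k/2}\mathrm{vol}(E^{(k)})$.*

**Proof:** Write $\tau=\tau_k$, $\beta=\beta_k$, $P_k=BB^T$ and $u=-B^Tg_k/\|B^Tg_k\|$. Then

$$x^{(k+1)}=x^{(k)}+\tau Bu,\qquad P_{k+1}=\beta^2B(I-2\tau uu^T)B^T.\tag{4}$$

At $x=x^{(k)}+B(su+n)$ with $n\perp u$, we have $s_k(x)=s$ and

$$\frac{q_k(x)}{b_k}=s^2+\|n\|^2-1,\qquad\frac{q_{k+1}(x)}{b_k}=\frac{(s-\tau)^2}{1-2\tau}+\|n\|^2-\beta^2.$$

Subtraction gives (3), whose quadratic part gives $Q_{k+1}\ge Q_k$. The inclusion holds because $0\le s_k\le1$ on $E^{(k)}\cap H^{(k)}$. The volume ratio is $(1-\tau)\beta^{N-1}$, and

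$$(N-1)\ln\beta\le\frac{(N-1)\tau^2}{2(1-2\tau)}\le\frac\tau2.\qquad■$$

**Theorem 1 (Convergence of the DEA)** *If $\sum\tau_k=\infty$ and $\sum\tau_k^2<\infty$, then the DEA is convergent.*

**Proof:** By Assumption 2, a run with finitely many corrections ends in $\mathcal S$ with probability one. We therefore consider runs with infinitely many corrections.

Since $\sum\tau_k^2<\infty$, the $b_k$ increase to a finite limit $b$, and $P_k\le bP_0$. Every $E^{(k)}$ contains $\mathcal S$, so the centers are bounded. Also $\|x^{(k+1)}-x^{(k)}\|\le C\tau_k$, where $C^2=b\lambda_{\max}(P_0)$.

For $z\in\mathcal S$, convexity gives $g_k^T(x^{(k)}-z)\ge v(x^{(k)},\Delta)>0$, so $0<s_k(z)\le1$. By (3), $q_k(z)$ is non-increasing. It is at least $-b$, and hence it converges.

*(a) The depths of the cuts are summable.* Fix $z\in\mathcal S$. If $q_k(z)=0$ for all $k$, then $s_k(z)=1$ for all $k$. Equality in (2) then gives $x^{(k+1)}-z=(1-\tau_k)(x^{(k)}-z)$, so $x^{(k)}\to z$ and we are done. Otherwise $q_k(z)$ has a negative limit. By (2), $s_k(z)$ is eventually bounded away from $1$, and summing (3) gives

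$$\sum_k\tau_ks_k(z)<\infty.\tag{5}$$

*(b) All cluster points lie in $\mathcal S$.* Let $\bar x\notin\mathcal S$. By Assumption 2 there are an integer $n$ and a set $A\subseteq\mathbf\Delta$ of positive probability such that, for $\Delta\in A$, $v(\bar x,\Delta)\ge2/n$ and $v(\cdot,\Delta)$ is $n$-Lipschitz. Let $D$ be the open ball of radius $1/n^2$ about $\bar x$. Countably many such balls cover the complement of $\mathcal S$, so it suffices to treat one.

If the current center is in $D$ and the sample is in $A$, a correction occurs with $s_k(z)\ge1/(Cn^2)$. Let $k(i)$ be the number of corrections before the $i$-th sample $\Delta^{(i)}$, and put

$$Y_i=\tau_{k(i)}\,\mathbf 1\{x^{(k(i))}\in D\}\,\mathbf 1\{\Delta^{(i)}\in A\}.$$

By (5), $\sum Y_i<\infty$. For adapted variables with values in $[0,1]$, the series $\sum Y_i$ and $\sum\mathrm E[Y_i\mid\text{past}]$ converge or diverge together with probability one (Lévy's conditional Borel–Cantelli lemma [5, Ch. 2]). Hence

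$$\sum_{k:\,x^{(k)}\in D}\tau_k<\infty.\tag{6}$$

The steps that start in $D$ thus have finite total length. If $D$ contained a cluster point, the centers would stay in $D$ after a sufficiently late and close visit to that point. Then (6) would contradict $\sum\tau_k=\infty$.

*(c) There is only one cluster point.* Let $z',z''\in\mathcal S$ be cluster points, and put $d=z''-z'$. The quadratics $t\mapsto q_k(z'+td)$ converge for every $t\in[0,1]$, so their coefficients converge:

$$\alpha_k=d^TQ_kd\uparrow\alpha<\infty,\qquad d^TQ_k(z'-x^{(k)})\to\mu.$$

For $l\le k$ we have $0\le Q_k-Q_l\le Q_k$. Since $z'\in E^{(k)}$, the Cauchy–Schwarz inequality gives

$$|d^T(Q_k-Q_l)(z'-x^{(k)})|\le\sqrt{(\alpha-\alpha_l)\,b}.$$

Fix $l$ and let $k\to\infty$ along a subsequence with $x^{(k)}\to z'$. This yields $|\mu|\le\sqrt{(\alpha-\alpha_l)b}$ for every $l$, so $\mu=0$. In the same way, $d^TQ_k(z''-x^{(k)})\to0$. Subtracting the two limits gives $\alpha=0$, and $d=0$ follows from $\alpha\ge d^TQ_0d$. ■

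We now count correction steps.

**Corollary 1** *The DEA with*

$$\tau_k=\min\Big\{\frac1{N+1},\ \frac N{\sqrt{k+2}\,\ln(k+2)}\Big\}\tag{7}$$

*is convergent. If $\mathrm{vol}(\mathcal S)>0$ and $L=\ln(\mathrm{vol}(E^{(0)})/\mathrm{vol}(\mathcal S))$, it reaches $\mathcal S$ with probability one after at most*

$$I_{DEA}=\max\big\{2(N+1)L,\ \ C_0\,(L/N)^2\ln^2(2+L/N)\big\}$$

*correction steps, where $C_0$ is an absolute constant.*

**Proof:** Theorem 1 applies to (7). If $K$ corrections occur, Lemma 1 gives $K\tau_{K-1}\le\sum_{k<K}\tau_k\le2L$. So either $K\le2(N+1)L$ or $K/(\sqrt{K+1}\ln(K+1))\le2L/N$. Solving the second inequality for $K$ gives the bound. ■

With $R$ and $r$ as in the Introduction, $L/N\le\ln(R/r)$. The first term of $I_{DEA}$ is essentially the bound of [7], and the second is bounded by a function of $R/r$ alone. The next example shows that the square in the second term cannot be avoided.

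**Example 2 (Lower bound on the number of correction steps)** Let $E^{(0)}$ be the unit ball about $0$. Let $0<r<1/2$ and $z=(1-r)e_1$, and take the single LMI

$$\begin{bmatrix}-rI&x-z\\(x-z)^T&-r\end{bmatrix}\le0.$$

Then $v=\max\{0,\|x-z\|-r\}$ and $L=N\ln(1/r)$. Put $w_k=\prod_{l<k}(1-\tau_l)$. As long as $w_k>2r$, the center is the infeasible point $(1-w_k)e_1$.

If $\sum\tau_k<\infty$, choose $2r<\lim w_k$. The centers then converge to a point outside $\mathcal S$.

If $\sum\tau_k=\infty$ and $\sum\tau_k^2<\infty$, then $-\ln w_K\le2\sum_{k<K}\tau_k=o(\sqrt K)$, by the Cauchy–Schwarz inequality applied to a tail of the sum. The number $K$ of corrections therefore satisfies $K/L^2\to\infty$ as $r\to0$.

## 4 Finding Problems on Which Convergence Fails

### 4.1 Construction of the Distribution

Both negative results use a gliding-hump construction, in which constraints of rapidly decreasing probability take control of the algorithm one after another.

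Fix an ellipsoid algorithm and $E^{(0)}$. Let $U_1(x),\dots,U_J(x)$ be affine symmetric matrices of equal size, with largest eigenvalues $\lambda_j(x)$. Suppose that

$$\mathcal S_0=\{x:\lambda_j(x)\le0\ \ \forall j\}$$

is non-empty and lies in the interior of $E^{(0)}$. We consider problems of the form

$$U(x,(j,\eta))=U_j(x)-\eta I,\tag{8}$$

where $\mathbf\Delta$ is a finite or countable set of pairs $(j,\eta)$ with $\eta\ge0$, each of positive probability. Assumption 2 then holds automatically.

Suppose that $U_j(x)$ has exactly one positive eigenvalue, counted with multiplicity. Then every violated constraint $(j,\eta)$ produces the same cut at $x$, with normal $\nabla\lambda_j(x)$. We call it the cut of *type* $j$.

The family $U_1,\dots,U_J$ is *regular* if every $U_j$ has exactly one positive eigenvalue at $x^{(0)}$ and at every center reachable by such cuts. A *$j$-problem* is a problem (8) in which $\mathbf\Delta$ is finite, contains $(j,0)$, and has $\eta>0$ in all its other elements. For a regular family, the corrections on a $j$-problem never stop.

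**Lemma 2** *Let the family be regular, and let $\mathcal A_j(k)$ be events determined by the types of the first $k$ cuts. Suppose that for each $j$ and on every $j$-problem, with probability one, $\mathcal A_j(k)$ holds for all large $k$. Then there is a problem (8) with $\mathcal S=\mathcal S_0$ on which, with probability one, the corrections never stop and each $\mathcal A_j(k)$ holds for infinitely many $k$.*

**Proof:** The function $\max_j\lambda_j$ is convex and $\mathcal S_0$ is compact. Its sublevel sets are therefore compact, and one of them, at a level $\eta_0>0$, lies in $E^{(0)}$. We specify distributions by unnormalized weights. Every problem below gives weight $1$ to each pair $(j,\eta_0)$, which ensures Assumption 1.

Let $j_1,j_2,\dots$ cycle through $1,\dots,J$, and put $p_1=1$. Suppose that $\eta_1,\dots,\eta_{n-1}$ and $p_1,\dots,p_n$ have been chosen. Let $\mathcal P_n$ be the $j_n$-problem that also contains $(j_l,\eta_l)$ with weight $p_l$ for $1\le l<n$, and $(j_n,0)$ with weight $p_n$. Choose in turn:

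- $K_n\ge n$ such that $\mathcal A_{j_n}(K_n)$ has probability at least $1-2^{-n}$ on $\mathcal P_n$;
- $\eta_n\in(0,\eta_{n-1}/2)$ smaller than $\lambda_{j_n}$ at each of the finitely many centers reachable in at most $K_n$ cuts;
- $p_{n+1}=2^{-n-1}p_n/K_n$.

Let $\mathcal P$ contain all pairs $(j_n,\eta_n)$, with weights $p_n$. Its solution set is $\mathcal S_0$, which contains no reachable center.

At a correction step, the sample is drawn from the violated constraints in proportion to their weights. During the first $K_n$ steps, these constraints have the same types and weights in $\mathcal P$ and $\mathcal P_n$, apart from those of index $l>n$. The latter have total weight at most $2p_{n+1}$, and the constraint of weight $p_n$ is always violated. The laws of the first $K_n$ types thus differ in total variation by at most $2K_np_{n+1}/p_n=2^{-n}$.

Hence $\mathcal A_{j_n}(K_n)$ fails on $\mathcal P$ with probability at most $2^{1-n}$. The Borel–Cantelli lemma completes the proof. ■

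### 4.2 Necessity of the Step Conditions

When $\sum\tau_k^2=\infty$, we make the centers drift back and forth along a segment. Take the two types

$$U_\pm(x)=\mathrm{diag}\left(\begin{bmatrix}0&x_1\\x_1&-2(1\pm x_2)\end{bmatrix},\,x_3,-x_3,\dots,x_N,-x_N\right).$$

Here $\mathcal S_0$ is the segment $[-e_2,e_2]$.

Choose $x^{(0)}$ in the $(x_1,x_2)$-plane and $P_0$ block diagonal, with a leading $2\times2$ block. The update (1) preserves this structure and acts on the leading block by the same formula. We may therefore work in the plane, with $\tau_k\le1/3$ and

$$\lambda_\pm(x)=\sqrt{x_1^2+(1\pm x_2)^2}-(1\pm x_2).$$

**Lemma 3** *For every step sequence there is such an $E^{(0)}$, with $\mathcal S_0$ in its interior, for which all reachable centers have $x_1\ne0$. The family $U_\pm$ is then regular.*

**Proof:** A planar state $(x,P)$ is a point of $\mathbb R^5$. For a given step and type, the update $(x,P)\mapsto(x',P')$ is a semialgebraic map on the states with $x_1\ne0$. We claim that its fibers are finite.

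From (1), $P'g=(1-\tau)^2Pg$, so

$$x=x'+\frac\tau{1-\tau}\,\frac{P'g}{\sqrt{g^TP'g}}.$$

Thus $x$ lies on an ellipse determined by $(x',P')$, and $g=\nabla\lambda_\pm(x)$ is normal to that ellipse at $x$. Such points $x$ form a semialgebraic set. If this set were infinite, it would contain an arc of the ellipse on which $\lambda_\pm$ is constant. That is impossible, because the positive level curves of $\lambda_\pm$ are parabolas. Each $x$ determines $g$ and then $P$, which proves the claim.

A semialgebraic map with finite fibers preserves the dimension of semialgebraic sets [1, §2.8]. The initial states that reach $\{x_1=0\}$ therefore form a countable union of sets of dimension at most $4$. This null set cannot cover the open set of ellipses with $\mathcal S_0$ in their interior. ■

**Lemma 4** *Let $\sum\tau_k^2=\infty$, let $E^{(0)}$ be as in Lemma 3, and consider a sequence of cuts of types $\pm$ that are eventually all of type $+$. Then the centers do not converge to any point $te_2$ with $-1\le t<1/2$.*

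**Proof:** Suppose that they do. Use the coordinates $(\xi,y)=(x_1,1+x_2)$, and call the line $\xi=0$ the axis. Every ellipse contains $(0,0)$ and $(0,2)$. We drop the index $k$ and mark updated quantities by a prime.

Let $(\xi,y)$ be the center and $\rho=\sqrt{\xi^2+y^2}$. After discarding finitely many steps, $\rho<3/2$ and every cut normal is a positive multiple of $(\xi,\,y-\rho)$. In (4) take

$$B=\begin{bmatrix}w&0\\\kappa&h\end{bmatrix},\quad w,h>0,\qquad\text{and put}\quad\zeta=\xi/w,\quad m=y-\kappa\zeta.$$

The ellipse meets the axis in $\{(0,t):\zeta^2+(t-m)^2/h^2\le1\}$. So $m$ is the midpoint of this chord, and $|\zeta|\le1$, $|m|\le h$ and $h\ge1$.

On the axis, the function $s=s_k$ is

$$s(0,t)=-u_1\zeta+u_2(t-m)/h.$$

By its definition, it is also a positive multiple of $\xi^2+(y-\rho)(y-t)=(\rho-y)(t+\rho)$. Hence $u_2>0$ and $s(0,t)=u_2(t+\rho)/h$. Writing $\sigma=s(0,m)$ and using $s(0,2)\le1$, we obtain

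$$\sigma=-u_1\zeta=\frac{u_2}h(m+\rho),\qquad\frac{u_2}h\le\frac1{2+\rho}.\tag{9}$$

Since $|u_1|+u_2\ge1$, it follows that

$$|\zeta|\le|\sigma|+u_2\le4u_2.\tag{10}$$

Finally, (4) and the formulas $w^2=P_{11}$ and $m=y-\xi P_{12}/P_{11}$ give

$$\zeta'=\frac{\zeta+\tau u_1}{\beta\sqrt{1-2\tau u_1^2}},\qquad m'=m+\frac{\tau hu_2(1-2\sigma)}{1-2\tau u_1^2}.\tag{11}$$

*(a) The sign of $\xi$ changes infinitely often.* If $\xi>0$ from some step on, all later cuts keep the quadrant $\{\xi\le0,\ y\ge0\}$. The point $(0,1)$ is interior to the ellipse at that step, so all later ellipses contain a fixed set of positive area. This contradicts Lemma 1, applied in the plane, because $\sum\tau=\infty$. The case $\xi<0$ is symmetric.

*(b) The series $\sum\tau u_2$ diverges.* For $\tau\le1/3$ we have $\beta^{-2}\ge\max\{3/4,\,1-\tau\}$. By (10) and (11),

$$\zeta'^2\ge\beta^{-2}(\zeta+\tau u_1)^2\ge\zeta^2-3\tau|\zeta|+\tfrac34\tau^2(1-u_2^2)\ge\zeta^2+\tfrac34\tau^2-13\tau u_2.$$

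The claim follows from $\zeta^2\le1$ and $\sum\tau^2=\infty$.

*(c) Eventually $m>0$.* If $m\le0$, then (9) gives $\sigma\le\rho/(2+\rho)\le3/7$, so $m'-m\ge\tau u_2/7$. By (b), $m$ becomes positive. It stays positive, because (11) can be written as

$$m'=(1-\omega)m+\omega t^*,\qquad\omega=\frac{2\tau u_2^2}{1-2\tau u_1^2}\in(0,1),\qquad t^*=\frac h{2u_2}-\rho\ge1-\frac\rho2>0.$$

*(d) In fact $m\to\infty$.* Once $m>0$, (9) gives $u_1\zeta<0$. Also

$$\beta^2(1-2\tau u_1^2)\ge1-2\tau u_1^2+\tau^2\ge(1-\tau|u_1|)^2,$$

and therefore

$$|\zeta'|\le\frac{\big||\zeta|-\tau|u_1|\big|}{1-\tau|u_1|}.$$

The right side is at most $\tau/(1-\tau)\le1/2$ when $\xi$ changes sign, and at most $|\zeta|$ otherwise. By (a), eventually $|\zeta|\le1/2$. Then (10) gives

$$\sigma=|\zeta|\sqrt{1-u_2^2}\le|\zeta|\sqrt{1-\zeta^2/16}\le\tfrac12\sqrt{63/64}.$$

Hence $m'-m\ge\tau u_2/128$, and $m\to\infty$ by (b).

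*(e) The contradiction.* When $\xi$ changes sign, the step $(\xi,y)+tBu$, $0\le t\le\tau$, meets the axis at $t=-\zeta/u_1$. Its height there is $m+thu_2\ge m$. Thus $\max\{y,y'\}\ge m$ infinitely often, and by (d) the centers are unbounded. ■

**Theorem 2 (Characterization of the convergent step sequences)** *Let $N\ge2$ and $\tau_k\in(0,1/(N+1)]$. The DEA is convergent if and only if $\sum\tau_k=\infty$ and $\sum\tau_k^2<\infty$.*

**Proof:** Sufficiency is Theorem 1, and Example 2 shows that $\sum\tau_k=\infty$ is necessary.

Suppose that the DEA is convergent and $\sum\tau_k^2=\infty$. Take $E^{(0)}$ from Lemma 3. On a $+$-problem, with probability one the centers converge to a point where $U_+\le0$, that is, to some $te_2$ with $t\ge-1$. If $t<1/2$, then $\lambda_-(te_2)=0$. The finitely many constraints $(-,\eta)$, all with $\eta>0$, are then eventually satisfied, so all late cuts are of type $+$. This contradicts Lemma 4.

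Hence on every $+$-problem, $x_2^{(k)}\ge1/4$ for all large $k$. By symmetry, on every $-$-problem, $x_2^{(k)}\le-1/4$ for all large $k$. Lemma 2 gives a problem on which both inequalities hold infinitely often, contradicting convergence. ■

By Theorem 2 and Example 2, no convergent DEA has an $O(L^2)$ bound on its number of correction steps.

### 4.3 Arbitrary Update Rules

We now allow any rule covered by Definition 1. The next lemma shows that a definite loss of volume widens an ellipsoid in every direction in which its center hardly moves.

**Lemma 5** *Let the ellipsoid $E'$ contain the half of an ellipsoid $E$ kept by a central cut. Let $x',x$ be their centers and $W',W$ their half-widths in a unit direction $\theta$. Put $d=|\theta^T(x'-x)|/W$.*

*(i) $W'\ge(1-d)W$.*

*(ii) If $\theta$ is normal to the cut, then $\mathrm{vol}(E')\ge(1-d)\,\mathrm{vol}(E)$.*

*(iii) For each $\varepsilon>0$ there is $\delta=\delta(N,\varepsilon)>0$ such that $d\le\delta$ and $\mathrm{vol}(E')\le e^{-\varepsilon}\mathrm{vol}(E)$ imply $W'\ge(1+\delta)W$.*

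**Proof:** By an affine change of variables, $E$ is the unit ball about $0$ and the half is a fixed half-ball. After a change of sign, the point $\theta$ lies in this half-ball. So $\theta^Tx'+W'\ge1$, which is (i).

The volume of an ellipsoid is proportional to its half-width in direction $\theta$ times the volume of its central section orthogonal to $\theta$. This section is the largest of the parallel sections. In case (ii), $E'$ contains the central section of $E$, so (ii) follows from (i).

The ellipsoids that contain the half-ball and have volume at most $\mathrm{vol}(E)$ form a compact family. If (iii) fails, passing to a limit gives $E'$ and $\theta$ with

$$\theta^Tx'=0,\qquad W'=1,\qquad\mathrm{vol}(E')\le e^{-\varepsilon}\mathrm{vol}(E).$$

The point $\theta$ then maximizes $\theta^Tx$ over $E'$. If $Q$ is the inverse shape matrix of $E'$, this means $Q(\theta-x')=\theta$. Consequently

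$$E'=\{\theta+z:z^TQz+2\theta^Tz\le0\}.$$

Let $t\perp\theta$ be a unit vector, with its sign chosen so that it lies in the half-ball. For $0<\varphi<\pi/2$ put $z=(\cos\varphi-1)\theta+(\sin\varphi)\,t$. Then $\theta+z$ lies in the half-ball and $\|z\|^2=-2\theta^Tz$, so $z^TQz\le\|z\|^2$. Dividing by $\varphi^2$ and letting $\varphi\to0$ gives $t^TQt\le1$.

The central section of $E'$ orthogonal to $\theta$ therefore contains a unit ball. Hence $\mathrm{vol}(E')\ge\mathrm{vol}(E)$, a contradiction. ■

**Theorem 3 (Geometric volume decrease excludes convergence)** *Consider an ellipsoid algorithm in dimension $N\ge2$. Suppose that for some $E^{(0)}$ and some $c>0$, along every sequence of central cuts,*

$$\mathrm{vol}(E^{(k)})\le e^{-ck}\,\mathrm{vol}(E^{(0)})\quad\text{for all large }k.$$

*Then the algorithm is not convergent.*

**Proof:** Suppose that it is convergent. Only countably many centers are reachable by cuts with normals $\pm e_j$. Choose $x^*$ in the interior of $E^{(0)}$ that differs from each of them in every coordinate. Then the family

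$$U_j(x)=\mathrm{diag}(x_j-x_j^*,\ x_j^*-x_j),\qquad j=1,\dots,N,$$

is regular, with $\mathcal S_0=\{x^*\}$.

Let $W_k(j)$ be the half-width of $E^{(k)}$ in direction $e_j$, and put

$$d_k(j)=\frac{|x_j^{(k+1)}-x_j^{(k)}|}{W_k(j)},\qquad\ell_k=\ln\frac{\mathrm{vol}(E^{(k)})}{\mathrm{vol}(E^{(k+1)})}\le\ln2,\qquad G_k=\sum_{l<k}\ell_l.$$

Take $\varepsilon=c/4$ and the corresponding $\delta$ of Lemma 5. Put $a=\ln(1+\delta)$ and $\delta_1=\min\{\delta,\,1-e^{-a\varepsilon}\}$. Whenever $d_k(j)\le\delta_1$,

$$\ln W_{k+1}(j)-\ln W_k(j)\ge a(\ell_k-2\varepsilon).$$

This follows from Lemma 5(iii) if $\ell_k\ge\varepsilon$, and from Lemma 5(i) otherwise. The potential $\Phi_k(j)=\ln W_k(j)-a(G_k-3\varepsilon k)$ therefore satisfies

$$d_k(j)\le\delta_1\ \Longrightarrow\ \Phi_{k+1}(j)\ge\Phi_k(j)+a\varepsilon.\tag{12}$$

Consider a $j'$-problem and an index $j\ne j'$. The solution set contains a segment parallel to $e_j$, so $W_k(j)$ is bounded away from zero. The centers converge, so $d_k(j)\to0$, and (12) gives $\Phi_k(j)\to\infty$. Lemma 2 thus applies to the events

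$$\mathcal A_{j'}(k)=\{\Phi_k(j)\ge0\text{ for all }j\ne j'\}.$$

Since $N\ge2$, it gives a problem on which, with probability one, each $\Phi_k(j)$ is non-negative infinitely often.

On this problem too the centers converge. So for all large $k$ we have $\|x^{(k+1)}-x^{(k)}\|\le\delta_1$ and $G_k\ge4\varepsilon k$. For such $k$, $\Phi_k(j)\ge0$ implies $W_k(j)\ge1$, hence $d_k(j)\le\delta_1$, hence $\Phi_{k+1}(j)\ge0$. It follows that $W_k(j)\ge1$ for all $j$ and all large $k$.

Every cut is normal to some $e_j$, so Lemma 5(ii) now gives

$$e^{-\ell_k}\ge1-\|x^{(k+1)}-x^{(k)}\|\to1.$$

This contradicts $G_k\ge ck$. ■

## 5 An Illustrative Example

Apply the DEA with the steps (7) to Example 1, again from almost any initial center. If $j_l$ is the $l$-th sample, the semi-axes satisfy

$$\ln w_j^{(k)}=\tfrac12\ln b_k+\tfrac12\sum_{l<k}\mathbf 1\{j_l=j\}\ln(1-2\tau_l).$$

Since $\sum\tau_l^2<\infty$, the sequence $b_k$ converges, and the series $\sum\tau_l(\mathbf 1\{j_l=j\}-p_j)$ converges with probability one. Therefore

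$$w_j^{(k)}\sim C_j\exp\Big(-p_j\sum_{l<k}\tau_l\Big)$$

for random constants $C_j\in(0,\infty)$. For $N=2$ and $p_2=1/4$, the longer semi-axis is $\exp(-(1+o(1))\sqrt k/\ln k)$, and it bounds $\|x^{(k)}\|$. Under the EA, the same semi-axis grows like $(256/243)^{k/8+o(k)}$.

## 6 Conclusions

In dimension $N\ge2$ and under Assumptions 1 and 2, no deterministic central-cut ellipsoid algorithm has both geometric volume decrease and convergent centers on all robust LMIs. With predetermined steps in $(0,1/(N+1)]$, the damped algorithm converges on all problems exactly under the Robbins–Monro conditions. It has the same cost per step as the EA and needs no knowledge of a ball inside the solution set. For fixed $N$, the worst-case number of correction steps rises from $O(L)$ to $L^{2+o(1)}$, and the exponent $2$ is optimal among convergent step sequences. We have not determined whether more general convergent update rules can achieve a smaller exponent.
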